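# Tight Makespan Bounds for Relocation-Free Multi-Robot Ordered Storage and Retrieval at Maximum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage grid can be filled completely and later emptied, in prescribed arrival and departure orders, without relocating any load. This paper determines how fast a team of robots can do so in the conveyor model of Zhang, Geft, Yu and Bekris. Consider $R\ge2$ rows, $C\ge3$ columns, $n=RC$ loads and $m\le C$ robots, with a planner that knows both orders and chooses the arrangement. For the worst pair of orders, the optimal relocation-free makespan is
$$\frac{2nR}{m}+\Theta\left(n+n\min\left\{\sqrt{\frac Cm},\ \Big(\frac{n}{m^2}\Big)^{1/3}+\frac{\sqrt C}{m}\right\}\right),$$
and a polynomial-time algorithm attains this bound. For $\sqrt C\le R\le C$, the worst-case makespan therefore improves linearly only up to order $R^2/C$ robots. It then improves as $m^{2/3}$ and saturates at order $\sqrt{RC}$ robots. If the departure order undergoes a $k$-bounded perturbation revealed one load at a time, the bound for deterministic strategies gains a tight term $\Theta(nk/m)$, provided $m\ge3$ and $k\le\min\{C/12,mR\}$. Finally, some instances on wide grids take $O(n)$ time with relocations but $\Omega(n^{6/5})$ time without them.

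## 1 Introduction

Removing the aisles from a warehouse saves floor space, but leaves robots little room to work in parallel. A designer who chooses such a layout needs to know how much throughput each additional robot buys, and how this depends on the shape of the storage area.

For a grid that is open on one side and at least three columns wide, density is no obstacle to sequential operation. Any arrival and departure sequences admit a full-capacity arrangement that needs no relocations [2], and wider grids also tolerate bounded changes to the departure sequence [3]. Zhang et al. [1] introduced the multi-robot version of this problem, with turning robots, a buffer row and a conveyor, and gave a complete prioritized planner. On square grids with random sequences, they observed near-linear speedup up to $C$ robots and almost no cost for robustness. They proved no makespan bound, and they suggested looking for arrangements suited to multiple robots.

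This paper constructs such arrangements and shows that, in the worst case, no arrangement does substantially better. Vertical travel alone takes $2nR/m$ timesteps, so the question is how much coordination adds. Three costs compete when consecutive departures are loads that arrived close together:

- Spreading these loads over $\ell$ columns takes time of order $\ell/m$ per load.
- Dividing the fleet into $q$ regional teams, only one of which is in demand, gives time $qR/m$ per load.
- Moving a team across its region once per $\ell$ loads takes time $C/(q\ell)$ per load.

The product of these costs is $n/m^2$, which explains the cube root in the result.

**Contributions:** For $R\ge2$, $C\ge3$ and $m\le C$, with the arrival sequence and planned departure sequence known in advance, the results are as follows.

- **Optimal makespan.** The worst-case relocation-free makespan is determined, with its excess over $2nR/m$ tight up to absolute constants (Theorems 1 and 2). The lower bound covers all arrangements, task assignments and routes.
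- **Scalability.** If $mC\le R^2$, the algorithm is within a factor $1+O(\sqrt{mC}/R)$ of optimal on every instance, even against plans that relocate. For $\sqrt C\le R\le C$ and $R^2/C\le m\le\sqrt n$, the worst-case makespan improves only as $m^{2/3}$ (Corollary 1).
- **Robustness.** For $k\le C/12$, handling $k$-bounded perturbations online adds $O(nk/m)$ to the bound. This is tight for deterministic strategies when $m\ge3$ and $k\le mR$ (Theorem 3).
- **The cost of avoiding relocations.** On some wide grids, forbidding relocations increases the optimal makespan by a factor $\Omega(n^{1/5})$ (Theorem 4).
- **Random sequences.** A uniformly random departure sequence admits makespan $2nR/m+O(n+n\log n/m)$ with high probability (Theorem 5). Random tests can therefore miss the worst-case slowdown.

## 2 Related Work

**High-Density Storage and Retrieval.** Puzzle-based storage originates with Gue and Kim [4]. Geft, Bekris and Yu [2] proved that three columns suffice for relocation-free ordered storage and retrieval. Geft et al. [3] obtained robust arrangements by distributing loads cyclically among three-column blocks. Both papers move one load at a time. Their constructions are building blocks here, as is the observation in [2] that retrieval is storage run backwards.

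**Multi-Agent Path Finding.** Constant-factor makespan guarantees are known for labeled robots on grids [5], with ratios of about $1.5$ or less for random instances of moderate density [6]. Gozon and Yu [7] give matching bounds for sliding-tile puzzles in terms of the number of empty cells. In those models, every item moves by itself. Here a small fleet carries the items, which enter and leave in prescribed orders.

**Multi-Agent Warehouse Rearrangement.** Planners exist for robots that drive beneath shelves [8] and for fleets serving dense buffers with time windows [9]. The throughput lost to in-sequence retrieval has been measured by simulation for shuttle systems [10]. The closest work is [1], whose model is adopted below. Its evidence on solution quality is a comparison with a coupled solver for two robots on grids up to $6\times6$.

Two classical ideas also appear in the proofs. The upper bound accounts for work in the manner of list scheduling [11]. One step of the lower bound is the interval-covering argument behind the one-sided Hardy–Littlewood maximal inequality.

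## 3 Problem Formulation

### 3.1 System Setup

**Environment.** Cell $(x,d)$ lies in column $x\in\{1,\dots,C\}$ at *depth* $d\in\{0,\dots,R\}$. Depth $0$ is the *I/O row*. The other cells form the storage area, whose *front row* has depth $1$. Throughout, $R\ge2$, $C\ge3$, $n=RC$ and $1\le m\le C$. The $m$ robots start on the front row.

**Robots.** In one timestep a robot moves forward one cell, turns by $90^\circ$, picks up a load, drops one off, or waits. It carries at most one load, and when empty it can pass beneath loads. No cell holds two robots or two loads. A robot may enter a cell that another robot occupied at the previous timestep only if both move in the same direction.

**Conveyor.** The arrival sequence $A$ is presented in batches of $C$ loads, one per column from left to right. In one timestep the planner can have any waiting loads pushed onto the I/O cells of their columns, if those cells are vacant. The next batch appears once the current one has been pushed.

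Retrieval starts when all $n$ loads are stored. The conveyor then takes loads from any I/O cell, at most one per timestep, in the order of the departure sequence $D$. Loads are labeled so that $D=(1,\dots,n)$.

### 3.2 Problem Definition

The *makespan* of a plan is $T=T_s+T_r$, the total duration of its storage and retrieval phases. A plan is *relocation-free* if each load is picked up exactly once in each phase. Such a plan may use any routes, let loaded robots wait, and deliver loads to the I/O row early or out of order. Unlike in [1], the arrangement is the planner's choice and not an input.

Following [3], a *$k$-bounded perturbation* of $D$ is an order in which $b$ precedes $a<b$ only if $b-a\le k$. Under uncertainty, the actual departure order is such a perturbation. Its first load is announced when retrieval starts, and each later load when its predecessor leaves.

**Definition 1.** $T^*_k(R,C,m)$ is the least $T$ with the following property. For all $A$ and $D$, some deterministic relocation-free strategy that knows $A$, $D$ and $k$ has makespan at most $T$ under every $k$-bounded perturbation of $D$.

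Thus $T_0^*$ is the optimal makespan of the worst instance without uncertainty. Put
$$g_1=\Big(\frac{RC}{m^2}\Big)^{1/3},\qquad g_2=\frac{\sqrt C}{m},\qquad f=1+\min\Big\{\sqrt{C/m},\ g_1+g_2\Big\}.$$
All constants hidden in asymptotic notation are absolute.

## 4 Preliminaries

A *module* is a block of three, four or five consecutive columns. A *lane* for a load stored at depth $d$ is a column $y$ of its module that is equal or adjacent to the load's column. The corresponding *hook* consists of $(y,1),\dots,(y,d)$ and the load's own cell.

The next lemma is the construction of [2]. Its proof is included because property (iii) is needed for returning robots.

**Lemma 1.** *Given as many loads as a module has storage cells, one can arrange them in the module and give each a storage lane and a retrieval lane so that:*

*(i) no load's storage hook contains a load that arrives earlier;*

*(ii) no load's retrieval hook contains a load that departs later;*

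*(iii) some column is never a storage lane, and some column is never a retrieval lane.*

*Proof.* First take three columns $c_1,c_2,c_3$, each filled from the front. Among the unplaced loads, let $\alpha$ depart first and $\beta$ arrive last. If $\alpha\ne\beta$, put $\alpha$ in $c_1$ and $\beta$ in $c_2$. Otherwise put $\alpha$ in $c_3$. Repeat until a column is full. This is the first stage.

If $c_1$ and $c_2$ are full, complete $c_3$ in departure order. If $c_3$ is full, complete $c_2$ in reverse arrival order, and then $c_1$ in departure order.

Each load in $c_1$ or $c_3$ departs before all other loads placed with it or after it. These loads can therefore use their own columns as retrieval lanes. Loads in $c_2$ use $c_1$ if placed in the first stage, and $c_3$ otherwise.

Likewise, each load in $c_2$, and each first-stage load in $c_3$, arrives after all other loads placed with it or after it. These loads use their own columns as storage lanes, and all others use $c_2$. Hence $c_1$ is never a storage lane and $c_2$ is never a retrieval lane.

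For a wider module, put the first $R$ arrivals in the leftmost column, in departure order from the front. That column is their retrieval lane, and the next is their storage lane. Recurse on the other columns. The leftmost column is never a storage lane, and $c_2$ is still never a retrieval lane. ∎

**Observation 1 (sliding).** Suppose a row segment contains only empty robots. They can move to any goal cells in the segment that have the same left-to-right order, in time two plus the largest displacement. Each turns toward its goal, and then all advance until they arrive. Their order is preserved at every step, so none collide.

In particular, if the segment has $s\le2$ robot-free cells, any $s$ prescribed cells can be *cleared* of robots, with each robot moving at most two cells.

## 5 Pipelined Planning Algorithm

Assume $C\ge12k$, and set
$$F=f+\frac km,\qquad \ell=\min\{C,\lceil12mF\rceil\},\qquad q=\max\Big\{1,\Big\lfloor\frac{C}{13mF^2}\Big\rfloor\Big\}.$$
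Then $\ell\ge\max\{3,12k,m\}$ and $\ell\le C/q\le26mF^2$. If $q\ge2$, then $F<\sqrt{C/m}$, so $F\ge g_1+g_2$ by the definition of $f$. In that case
$$q\le\frac{C}{mF^2}\le m\qquad\text{and}\qquad\frac{2qR}{m}\le\frac{RC}{m^2F^2}\le F.\tag{1}$$

### 5.1 Arrangement

Split the columns as evenly as possible into $q$ *zones* of consecutive columns. Split the robots as evenly as possible into $q$ teams, one per zone. Split each zone into *strips* of width at least $\ell$ and less than $2\ell$. Every load is stored in the strip in which it arrives.

Consider a strip of width $v=3K+r$, where $r\in\{0,1,2\}$. Divide it into $K$ modules, the first of width $3+r$ and the others of width $3$. Form a word from three copies of $1,2,\dots,K$, inserting an extra $1$ after position $\lceil K/2\rceil$ in each of the first $r$ copies.

List the strip's $vR$ loads in increasing order and deal them to the modules according to $R$ repetitions of this word. Every module receives exactly its capacity. Two loads of one module are at least $G=\lceil K/2\rceil$ positions apart in the list. Arrange each module by Lemma 1.

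Finally, cut the list into consecutive *groups* of $\lceil G/2\rceil$ loads, the last possibly smaller.

### 5.2 The Pipeline

Both phases use one routine, which stores a list of loads in a zone of width $Z$. It starts with $j\le Z$ empty robots on the zone's front row and with the zone's I/O cells vacant.

*Job* $i$ consists of a load, a *port* column $x_i$, a target cell at depth $d_i$, and a lane $y_i$. The load appears on $(x_i,0)$ when requested. Its *route* follows the I/O row to $(y_i,0)$ and then the lane to $(y_i,d_i)$. Each module has a *return column* that is not the lane of any job.

A job list is *valid* if no job's hook contains a previously stored load or the target of an earlier job. A *pass* is a run of consecutive jobs with monotone ports, in which either no port lies to the right of its job's module or no port lies to the left of it. The list is given as a sequence of passes.

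Between operations, each loaded robot is on its route but not on the front row. Each empty robot is on the front row or deeper in a return column. There are two kinds of *step*.

- In a **forward step**, every loaded robot advances one cell along its route.
- A **cruise step** does the same and also moves every empty robot. Those on the front row move one cell toward the current port. The others move one cell toward the front.

**Algorithm 1: Pipeline**

1. For each job $i=1,\dots,N$, with $x_i$ as the current port:
   - (a) Make cruise steps until some front-row robot is within one column of $x_i$.
   - (b) *Launch* the job. The nearest such robot moves to $(x_i,1)$, the load is requested, and the robot moves to $(x_i,0)$ and picks it up.
   - (c) If job $i$ ends a pass, make $Z$ forward steps. Otherwise make $|x_{i+1}-x_i|+5$ forward steps.
2. Make $R$ forward steps. Then let the robots in return columns move toward the front for $R$ steps.

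After every step and launch, the following *events* are handled one at a time until none is pending. Merges have priority, and uninvolved robots wait.

- **Merge.** An empty robot is at $(x,2)$. Clear $(x,1)$ and move the robot there.
- **Enter.** The robot of job $i$ is at $(y_i,0)$. If $d_i\ge2$, clear $(y_i,1)$ and move the robot to $(y_i,2)$. If $d_i=1$, clear the hook, move the robot to its target and drop off the load.
- **Drop.** The robot of job $i$ is at $(y_i,d_i)$ with $d_i\ge2$. The robots at depths $3,\dots,d_i$ of the module's return column move one cell toward the front. The loaded robot moves to its target, drops off the load, and moves sideways into the return column.

One front-row cell can always be cleared, because the robot concerned is off that row and $j\le Z$. Clearing two cells can fail only if all other robots are on the front row. In that case, the at most two robots in the way step to depth $2$ and merge after the drop-off.

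Events pause the whole team, but each job causes only a constant number of them. Turning and crossing traffic thus cost $O(1)$ timesteps per load, while long-distance travel proceeds at full speed.

### 5.3 Storage

The teams first slide to their zones. A load's port is its arrival column, and Lemma 1 supplies the storage lanes and return columns.

Within a zone, each batch forms at most two passes, both listed from left to right. The first contains the loads that do not arrive to the right of their modules. The second contains the rest. Every module therefore receives its loads in the order of $A$.

If $q=1$, a single pipeline handles all batches. If $q\ge2$, the teams run one pipeline per batch in parallel, and all finish before the next batch is started.

### 5.4 Retrieval

Groups are delivered in increasing order of their smallest loads, and each group is delivered from left to right. If $q=1$, all groups form one delivery list. If $q\ge2$, each group is a separate list, handled by its zone's team while the other teams wait.

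To deliver a list, run Algorithm 1 virtually on the reversed list. Use the retrieval lanes and their return columns, with ports $x_i=y_i$. Regard the loads of later lists as already stored. Slide the team to the final positions of this virtual plan and execute the plan backwards, with all orientations reversed and pickups exchanged with drop-offs. The collision rules are invariant under this reversal.

Since $x_i=y_i$, each launch is immediately followed by its Enter event. The reverse of this pair is a *delivery*, which leaves the load on $(y_i,0)$. Before each delivery, all robots wait until the announced load is one that has not yet been delivered. Meanwhile the conveyor takes the loads that are due.

## 6 Properties

### 6.1 Completeness and Makespan

**Lemma 2.** *Let $b$ belong to a group whose smallest load is $a$. Every load $b'<b$ in the module of $b$ satisfies $b'<a-k$. Each strip has at most $20R$ groups.*

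*Proof.* In the strip's list, $b$ is at most $\lceil G/2\rceil-1$ positions after $a$, and $b'$ is at least $G$ positions before $b$. Hence $b'\le a-1-\lfloor G/2\rfloor$. Since $v\ge12k$, we have $K\ge4k$ and $\lfloor G/2\rfloor\ge k$. For the second claim, the group size is at least $K/4\ge v/20$. ∎

In particular, a group has at most one load per module, and no $k$-bounded perturbation reorders the loads of a module. By Lemma 1, the arrangement therefore satisfies $A$ and is $k$-robust for $D$ in the sequential sense of [2,3].

**Lemma 3.** *On a valid list of $N$ jobs in $p\ge1$ passes, Algorithm 1 is collision-free, stores every load with one pickup, and returns all robots to the front row. Its makespan is at most*
$$\frac2j\sum_{i=1}^N\big(d_i+|x_i-y_i|\big)+O(N+pZ+R).$$

*Proof.* Let the *clock* count forward and cruise steps. If job $i$ is launched at clock $s_i$, it enters at clock $e_i=s_i+|x_i-y_i|$. Consider jobs $i<i'$. If they are in different passes, then $e_i<s_{i'}$ by line 1(c). If they are in the same pass, then
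$$s_{i'}-s_i\ge|x_{i'}-x_i|+5.\tag{2}$$

*The I/O row.* Suppose job $i$ is still on the I/O row when $i'$ is launched. The jobs are then in the same pass. By symmetry, assume that no port in this pass lies to the right of its module, so $y_i\ge x_i-4$. By (2), job $i$ has traveled at least five cells, so it is moving right. Also by (2), it is strictly to the right of $x_{i'}$. The launch cell is thus vacant, and the new robot never catches up with an earlier one on this row.

*The lanes.* If $i<i'$ belong to the same module, then $e_i<e_{i'}$. For different passes this was noted above. Within a pass, (2) and the triangle inequality give $e_{i'}-e_i\ge5-|y_i-y_{i'}|\ge1$.

Between entering and dropping off, the robot of job $i$ is at depth $2+t-e_i$ at clock $t$. Loaded robots in one module therefore have distinct depths, with earlier jobs deeper. When the load of $i'$ is dropped off, job $i$ is finished or is deeper than $d_{i'}$. So the loads of later jobs never obstruct job $i$, and by validity no other stationary load does. Distinct depths also ensure that an Enter or Drop meets no other loaded robot.

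*Empty robots.* Because merges have priority, no empty robot is at depth $2$ when a step or Drop begins. A Drop can therefore perform its shift, which vacates the return column at depth $d_i$.

During a step, each robot stays within one line: the I/O row, the front row, or the part of a column at depth at least $2$. These lines are disjoint. Robots in the same column move in the same direction. During a cruise step, the two streams on the front row start at least two columns from the port, so they do not meet. All operations are thus collision-free. Line 2 completes the remaining jobs and brings every robot back.

*Duration.* There are $O(N)$ events and launches, each taking $O(1)$ timesteps. A robot's required direction changes only at an event, a launch or a change of port, so turning also takes $O(N)$ timesteps in total. Ports are monotone within passes, so $\sum_i|x_{i+1}-x_i|\le2pZ$. Lines 1(c) and 2 therefore make $O(N+pZ+R)$ steps.

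It remains to count cruise steps. Let $x^*$ be the current port. Give an empty robot at $(x,d)$ the potential $d+|x-x^*|$. Give the robot carrying job $i$ the remaining length of its route plus $d_i+|y_i-x^*|$. The total potential is nonnegative and initially at most $jZ$. It changes as follows.

- A cruise step decreases it by exactly $j$, and other steps do not increase it.
- Launching job $i$ increases it by at most $2d_i+2|x_i-y_i|$.
- An event increases it by $O(j)$.
- Changing the port increases it by at most $j|x_{i+1}-x_i|$.

Summing the increases and dividing by $j$ gives the bound. ∎

**Theorem 1.** *Let $0\le k\le C/12$. For all $A$ and $D$, the algorithm of Section 5 computes a collision-free, relocation-free strategy in polynomial time. Under every $k$-bounded perturbation of $D$, its makespan is at most*
$$\frac{2nR}m+O\Big(nf+\frac{nk}m\Big).$$

*Proof.* Each module is filled in the order of $A$ and emptied in the order of $D$. All job lists are therefore valid by Lemma 1, and Lemma 3 applies. Each reversed group is one pass.

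The reversed plans do not account for delivered loads that remain on the I/O row. During retrieval, robots visit that row only in deliveries, so such a load can obstruct only a later delivery from its own module.

Consider the delivery of a load $b$ from a group with smallest load $a$. Every undelivered load is at least $a$. After the wait, the announced load $z$ therefore satisfies $z\ge a$. By Lemma 2, each previously delivered load $b'$ of the same module satisfies $z-b'>k$. It precedes $z$ in the actual order and has already left. The delivery is thus unobstructed.

One load leaves in every timestep of waiting. All waits, including the one after the last delivery, total at most $n$ timesteps.

*One zone.* Storage has at most $2R$ passes, with $\sum_i d_i=n(R+1)/2$ and $|x_i-y_i|<2\ell$. If there are $p$ groups, Lemma 3 gives
$$T\le\frac{2nR}m+O\Big(n+\frac{n\ell}m+pC\Big).\tag{3}$$
Here $p\le20n/\ell$ and $\ell/m=O(F)$. Also $C/\ell=O(F)$, because $C\le26mF^2$. The error term is therefore $O(nF)$.

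*Several zones.* Now $\ell=\Theta(mF)$. Each team has $j\ge m/(2q)$ robots, and each zone has width $Z\le2C/q=O(\ell F)$. By (1), $R/j\le F$, and hence $R\le mF$. One batch takes time
$$O\big(Z(R+\ell)/j+Z+R\big)=O\big(C(R+\ell)/m+C+R\big)=O(CF),$$
and there are $R$ batches. One group, including the initial slide, takes time $O(\ell R/j+Z+R)=O(\ell F)$, and there are $O(n/\ell)$ groups. The total is $O(nF)$.

The plans have polynomial length and are constructed explicitly, so the computation takes polynomial time. ∎

### 6.2 Optimality

Define the *waste* of a plan as $X=mT-2nR$.

**Lemma 4.** *Every plan, with or without relocations, makes at least $nR$ vertical moves in each phase. Consequently $mT_s\ge nR$ and $mT_r\le nR+X$, and $X$ is at least $4n$ plus the number of horizontal moves. Also $T_r\ge n$.*

*Proof.* In each phase, at least $C(R-d+1)$ loads are carried in the same direction between depths $d-1$ and $d$. Each robot's crossings alternate in direction, so there are at least $2C(R-d+1)-m$ crossings. Summing over $d$ gives $n(R+1)-mR\ge nR$. There are also at least $4n$ pickups and drop-offs. The last claim follows from the conveyor's rate. ∎

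**Wave instances.** Take positive integers $Q,w,h$ with $3Qw\le C$ and $h\le R$. Mark $Q$ consecutive *sectors* of $\Delta=\lfloor C/Q\rfloor\ge3w$ columns each. From the left end of each sector, mark $\lfloor\Delta/w\rfloor$ consecutive *windows* of $w$ columns. Also mark $\lfloor R/h\rfloor$ disjoint runs of $h$ consecutive batches.

A *burst* consists of the $wh$ loads that arrive in one window during one run. A *wave* consists of the $Q$ bursts that have the same run and the same window position within their sectors. The departure sequence lists the waves one after another, in any order. Within a wave it lists the bursts from left to right, each in any internal order. Leftover loads depart last. Each of the three roundings loses at most a factor of two, so the bursts contain at least $n/8$ loads.

Fix any relocation-free plan. Cut each robot's retrieval phase at its drop-offs. The piece ending with the drop-off of a load is that load's *trip*.

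Call a load *stray* if the horizontal moves made while carrying it in storage, together with those in its trip, number more than $w/4$. These sets of moves are disjoint for different loads, so
$$\text{at most }4X/w\text{ loads are stray.}\tag{4}$$

The *site* of a burst consists of the columns within distance $w/4$ of its window. It has at most $3w/2$ columns and contains the whole trip of each non-stray load of the burst. The sites of bursts $i<i'$ in one wave are at distance at least
$$(i'-i)\Delta-\tfrac32w\ \ge\ (i'-i+1)\Delta/4.\tag{5}$$

The *interval* of a burst begins when the preceding load of $D$ leaves, or when retrieval starts if there is none. It ends when the burst's last load leaves. A load of the burst is *prompt* if it is not stray and its trip begins strictly after the interval begins.

A prompt trip lies within the burst's site and interval. It starts on the I/O row, so it lasts at least twice the load's depth. A robot *serves* a burst if it makes a prompt trip for it.

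Consider a load of the burst that is neither stray nor prompt. When the interval begins, either the load is on an I/O cell of the site, or its trip is the current trip of some robot. Hence
$$\text{each burst has at most }\tfrac32w+m\text{ loads that are neither stray nor prompt.}\tag{6}$$

The first bound uses waves that cross the grid faster than robots can follow.

**Lemma 5.** *If $h=2$ and $w\ge4m$, every relocation-free plan for a wave instance has*
$$T=\Omega\Big(n\min\Big\{\frac wm,\ \frac{C}{Qw},\ \frac{QR}m\Big\}\Big).$$
*If $Q>2m$, the third term can be omitted.*

*Proof.* Let $\varepsilon=2^{-11}$. We may assume $T\le\varepsilon nw/m$ and $T\le\varepsilon n\Delta/w$, since otherwise the claim holds. Let $M\ge n/(16w)$ be the number of bursts.

Call a burst *shared* if one of its serving robots also serves an earlier burst of the same wave. If a robot serves bursts $i<i'$, then by (5) the intervals of bursts $i,\dots,i'$ have total length at least $(i'-i+1)\Delta/4$.

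In each wave, take the last shared burst $i'$ and such a range $i,\dots,i'$. Repeat with the last shared burst before $i$. The resulting ranges are disjoint and cover all shared bursts. Over all waves, at most $4T/\Delta\le4\varepsilon n/w$ bursts are therefore shared.

By (4) and $X\le mT$, at most $4\varepsilon n$ loads are stray. At most $\varepsilon n$ loads have depth at most $\varepsilon R$. So at most $40\varepsilon n/w$ bursts contain $w/8$ or more loads of these two kinds. Call a burst *good* if it contains fewer and is not shared. Since $44\varepsilon<1/32$, at least $M/2$ bursts are good.

By (6), a good burst has at least $2w-\frac74w-\frac18w=w/8$ prompt loads deeper than $\varepsilon R$. Their trips have total duration at least $U=\varepsilon wR/4$. If $j_B\ge1$ robots serve a good burst $B$, its interval has length at least $U/j_B$.

Good bursts of one wave have disjoint sets of serving robots, and there are $M/Q$ waves. Thus $\sum_{B\text{ good}}j_B\le mM/Q$. This forces $Q\le2m$, which proves the last statement of the lemma. By Cauchy–Schwarz,
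$$T\ge\sum_{B\text{ good}}\frac U{j_B}\ge U\,\frac{(M/2)^2}{mM/Q}\ge\frac{\varepsilon nQR}{256\,m}.\qquad∎$$

The second bound captures the excess even when it is much smaller than $2nR/m$. Demand alternates between two distant sites, so robots must either commute or lose working time.

**Lemma 6.** *Let $\mu=\min\{R,\sqrt{mC}\}$. There is an instance on which every relocation-free plan has $X=\Omega(n\mu)$.*

*Proof.* Let $H=2^{19}$. If $\mu<H$, use $X\ge4n$. If $m\ge2R$, Lemma 4 gives $X\ge nR+mn-2nR\ge nR$.

Otherwise $H\le\mu\le C$ and $m\le2\mu$. Take the wave instance with $Q=2$, $h=H$ and $w=\lfloor\mu/6\rfloor\ge\mu/7$. Then $m\le14w$, and each burst has $b=Hw$ loads. We may assume $X\le nw/H$.

Call a leftover load prompt if its trip begins strictly after the last burst's interval ends. All but $C+m\le2n/H$ leftover loads are prompt. Together with (4) and (6), this shows that at most $(2+4+16)n/H=22n/H$ loads are not prompt.

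Prompt trips therefore occupy at least $n(R+1)-44nR/H$ robot-timesteps. The retrieval phase has $mT_r\le nR+X\le nR+nR/H$ robot-timesteps. So at most $45nR/H$ of them lie outside prompt trips.

Call a load *poor* if it is not prompt or has depth at most $R/128$. At most $n/64$ loads are poor, so at most $n/(32b)$ bursts have more than $b/2$ poor loads. There are at least $n/(16b)$ waves. Hence at least $n/(32b)$ waves contain no such burst. Call these waves *good*. Both intervals of a good wave have length at least
$$\frac1m\cdot\frac b2\cdot\frac{2R}{128}=\frac{bR}{128m}.$$

There are at least $mn/(32b)$ pairs of a good wave and a robot. A robot that does not serve a burst spends its entire interval outside prompt trips. The number of pairs in which the robot misses one of the two bursts is therefore at most
$$\frac{45nR/H}{bR/(128m)}=\frac{5760\,mn}{Hb}\le\frac{mn}{64b}.$$
In each other pair the robot serves both bursts. By (5), it makes at least $\Delta/2\ge C/6$ horizontal moves during that wave. Thus
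$$X\ge\frac{mn}{64b}\cdot\frac C6\ge\frac{n\mu^2}{384Hw}\ge\frac{n\mu}{64H}.\qquad∎$$

**Theorem 2.** *For all $R\ge2$, $C\ge3$ and $1\le m\le C$,*
$$T_0^*(R,C,m)=\frac{2nR}m+\Theta(nf).$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, we first show that
$$T_0^*=\Omega\big(n(1+g_1+g_2)\big).\tag{7}$$
Lemma 4 gives $T_0^*\ge\max\{n,nR/m\}$. It remains to prove $T_0^*=\Omega(ng)$ for $g\in\{g_1,g_2\}$ when $g>\max\{18,R/m\}$. Set $w=\lceil mg\rceil$, so that $4m\le w\le2mg$.

- For $g=g_1$, take $Q=\lceil mg/R\rceil\le2mg/R$. Then $Qw\le4m^2g^2/R=4C/g$ and $QR/m\ge g$.
- For $g=g_2$, take $Q=3m$. Then $Qw\le6m^2g=6C/g$ and $Q>2m$.

In both cases $3Qw\le C$ and $C/(Qw)\ge g/6$. Lemma 5 gives $T_0^*=\Omega(ng)$, which proves (7).

By (7), $T_0^*\ge cnf$ for an absolute constant $c>0$. If $R/m\le cf/4$, then $T_0^*-2nR/m\ge cnf/2$. Otherwise $R/m>cf/4$. Since also $\sqrt{C/m}\ge f/2$, Lemma 6 gives
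$$T_0^*-\frac{2nR}m=\Omega\Big(n\min\Big\{\frac Rm,\sqrt{\frac Cm}\Big\}\Big)=\Omega(nf).\qquad∎$$

**Corollary 1.** *(a) If $mC\le R^2$, then*
$$T_0^*=\frac{2nR}m\Big(1+\Theta\big(\sqrt{mC}/R\big)\Big).$$
*On every such instance, the algorithm with $k=0$ is within a factor $1+O(\sqrt{mC}/R)$ of the best plan, even if that plan relocates loads.*

*(b) If $\sqrt C\le R\le C$, then*
$$\frac{T_0^*(R,C,1)}{T_0^*(R,C,m)}=\begin{cases}\Theta(m),&m\le R^2/C,\\ \Theta\big((R^2/C)^{1/3}m^{2/3}\big),&R^2/C\le m\le\sqrt n,\\ \Theta(R),&\sqrt n\le m\le C.\end{cases}$$

*Proof.* The condition $mC\le R^2$ is equivalent to $g_1\ge\sqrt{C/m}$. It therefore gives $f=\Theta(\sqrt{C/m})$, and (a) follows from Theorems 1 and 2 and Lemma 4.

For (b), we have $g_2\le R/m$. Theorem 2 and (7) then give $T_0^*=\Theta(n\max\{1,R/m,g_1\})$. The maximum is $R/m$, $g_1$ and $1$ in the three ranges, respectively. ∎

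### 6.3 The Cost of Robustness

**Theorem 3.** *If $m\ge3$ and $0\le k\le\min\{C/12,mR\}$, then*
$$T_k^*(R,C,m)=\frac{2nR}m+\Theta\Big(nf+\frac{nk}m\Big).$$

*Proof.* Theorem 1 gives the upper bound. Since $T_k^*\ge T_0^*$, it suffices to show an excess of $\Omega(nk/m)$. Let $H=168$. If $k/m<H$, this follows from Theorem 2. Otherwise $R\ge H$, and $w=\lfloor k/H\rfloor$ satisfies $m\le w\le C$.

Partition the loads into at most $\lceil C/w\rceil\lceil R/H\rceil\le4n/(wH)$ blocks, each arriving in at most $w$ consecutive columns during at most $H$ batches. Let $D$ list the blocks consecutively. Each block has at most $k$ loads, so any reordering within blocks is a $k$-bounded perturbation.

Fix a strategy. Whenever possible, the adversary announces a load of the current block that has not yet been picked up for retrieval. Call such loads *cold*. If there is none, it announces any remaining load of the block. The strategy is deterministic, so this defines a fixed perturbation.

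Define stray loads as before. We may assume $X\le nw/H$, since otherwise the excess $X/m$ is $\Omega(nk/m)$. When the adversary first cannot choose a cold load in a block, all remaining loads of that block are being carried or lie on the I/O row. At most $m+3w/2\le5w/2$ of them are not stray. By (4), at most $4n/H+10n/H=n/12$ loads in total are not cold.

A cold load at depth $d$ leaves at least $d$ timesteps after it is announced, and these periods are disjoint. Hence $T_r\ge nR/2-nR/12$. Using $T_s\ge nR/m$ and $m\ge3$,
$$T-\frac{2nR}m\ge\frac{5nR}{12}-\frac{nR}3=\frac{nR}{12}\ge\frac{nk}{12m}.\qquad∎$$

On a square grid, within the range of this theorem, uncertainty leaves the order of the excess unchanged exactly when $k=O(\sqrt{mC})$.

### 6.4 The Cost of Avoiding Relocations

**Theorem 4.** *Let $R\ge4$ be even, $C=R^4$ and $m=R$. There is an instance that has a plan of makespan $O(n)$ with relocations, while every relocation-free plan has makespan $\Omega(n^{6/5})$.*

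*Proof.* Take the wave instance with $Q=R$, $w=R^2$ and $h=2$. Here $n=R^5$ and $\Delta=R^3$, and no loads are left over. Order the waves by window position and, for each position, from the last batches to the first. Each burst departs column by column, with the later arrival first. Lemma 5 gives $T=\Omega(nR)=\Omega(n^{6/5})$ for relocation-free plans.

With relocations, assign one robot to each sector. It carries each arriving load straight to the deepest free cell of its column. A batch takes $O(\Delta R)$ time, so storage takes $O(R^5)$.

During retrieval, maintain the invariant that each burst occupies the first two rows of its window when its wave begins. The robots deliver the bursts one after another, at $O(1)$ time per load. This takes $O(Qw)=O(R^3)$ per wave.

The robots then work in parallel. Each moves every remaining load of its window two cells toward the front, treating each column from front to back, and proceeds to the start of its next burst. This restores the invariant in $O(wR)=O(R^3)$ time. There are $R^2/2$ waves, so retrieval takes $O(R^5)$. ∎

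### 6.5 Random Departure Sequences

**Theorem 5.** *Fix $A$, let $k=0$, and let the departure sequence be uniformly random and known to the planner. With probability at least $1-1/n$, a polynomial-time algorithm finds a relocation-free plan of makespan at most $2nR/m+O(n+n\log n/m)$.*

*Proof.* Run the algorithm with $q=1$ and $\ell=\min\{C,\lceil100\ln n\rceil\}$. Correctness and (3) hold for any strip parameter $3\le\ell\le C$ when $q=1$ and $k=0$. If $\ell=C$, there are at most $20R$ groups, and (3) gives the claim.

Otherwise $C\ge100$. Cut $D$ into at most $100R$ consecutive segments of length at most $s=\lceil C/100\rceil\le C/50$. A strip of width $v$ has $G\ge v/10\ge10\ln n$. The probability that a given segment contains at least $G$ of its loads is at most
$$\binom sG\Big(\frac vC\Big)^G\le\Big(\frac{esv}{GC}\Big)^G\le\Big(\frac e5\Big)^{10\ln n}\le n^{-6}.$$
There are at most $n^2$ pairs of a segment and a strip. With the stated probability, no segment therefore contains two loads of one module.

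Use the segments as groups. The first claim of Lemma 2 holds for them with $k=0$, so the correctness argument of Theorem 1 applies unchanged. Now (3) with $p\le100R$ gives the bound. ∎

## 7 Conclusion

This paper determines the worst-case makespan of relocation-free ordered storage and retrieval for $R\ge2$, $C\ge3$ and $m\le C$, including the order of its excess over vertical travel. When $mC=o(R^2)$, operating at full capacity without relocations costs asymptotically nothing beyond that travel. On wide grids, the departure order can limit the value of additional robots under every arrangement, and relocations can reduce the makespan by a polynomial factor.

The constants have not been optimized, and no claim is made that the pipeline outperforms the planner of [1] at the sizes tested there. The algorithm needs the full arrival sequence in advance, and the lower bound in Theorem 3 relies on departures being announced one at a time. Open directions include limited arrival lookahead, approximation guarantees for individual instances on wide grids, and the optimal trade-off between relocations and makespan on such grids.
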